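\documentclass[a4paper]{amsart}
\usepackage{amsmath,amssymb}
\def\la{\lambda}
\def\CC{\mathbb C}
\def\RR{\mathbb R}
\def\ee{\mathrm e}
\def\spanl{\mathrm{span}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{algo}{Algorithm}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}

\begin{document}

\title[The number of shifts in block eigensolvers]
{Sharp gap-dependent lower bounds on the number of shifts
in block shift-invert eigensolvers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Block eigensolvers, implicit deflation, clustered eigenvalues,
lower bounds. \hfill January 2027}

\begin{abstract}
With exact shift-invert preconditioning, the block preconditioned steepest
descent iteration with implicit deflation (BPSD-id) can converge cubically in one
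Ritz value, while the estimates for the others are linear. We ask how much any
other use of the shifts could gain. The task is to compute, in exact arithmetic
and from an accurate initial subspace, the $k$ smallest eigenvalues of a large
Hermitian matrix, which are separated from the rest of the spectrum. Each shift
serves one block solve with arbitrary right-hand sides. We determine the
worst-case number of shifts that deterministic algorithms need for the accuracy
$\delta$, up to an additive constant which depends on $k$, but neither on
$\delta$ nor on the gaps between the target eigenvalues. The number is
$k\log_3\log(1/\delta)-(k-1)\log_3\log\log(1/\delta)$ for fixed positive gaps,
and falls to $\log_3\log(1/\delta)$ according to an explicit formula as the
eigenvalues cluster. A version of the BPSD-id that keeps accepted vectors in the
block attains it without knowing the gaps. A slightly weaker lower bound holds for
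randomized algorithms with real shifts outside the interval of unwanted eigenvalues.
\end{abstract}

\maketitle

\section{Introduction}

Shift-invert eigensolvers are a standard tool for computing several of the
smallest eigenvalues of a discretized self-adjoint operator. With a direct linear
solver, each new shift costs a factorization, whereas additional right-hand sides
are cheap. Block methods therefore let many vectors share one shift. A shift,
however, cannot be close to all target eigenvalues at once.

We consider the eigenvalue problem $Hu=\la u$ for a Hermitian matrix
$H\in\CC^{n\times n}$ with eigenvalues $\la_1\le\cdots\le\la_n$ and orthonormal
eigenvectors $u_1,\ldots,u_n$. A Hermitian definite pair $(H,S)$ takes this form
in $S$-orthonormal coordinates. The question is how many shifts are needed to find
$\la_1,\ldots,\la_k$ with errors at most $\delta$. Throughout, $L=\log(1/\delta)$.

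The Rayleigh quotient iteration converges cubically \cite{PAR}, and so finds one
eigenvalue from a good initial vector with $\log_3L+O(1)$ shifts. Its subspace
version \cite{AMSV} is cubic as well, but uses $k$ shifts per step, which leads to
the count $k\log_3L+O(1)$. Cai, Bai, Pask and Sukumar \cite{CBPS} proved
superlinear convergence of a preconditioned steepest descent iteration with
implicit deflation and variable shifts. Zhou, Bai, Cai and Neymeyr \cite{ZBCN}
analyzed its block version, the BPSD-id, which has one shift per step. We recall
their estimate for comparison.

\begin{theorem}[{\cite[Theorem 3.4]{ZBCN}}]\label{known}
Let $u_1,\ldots,u_{i-1}$ be deflated exactly. Consider a step of the BPSD-id with
the preconditioner $(H-\sigma I)^{-1}$, where $\la_i<\sigma<(\la_i+\la_{i+1})/2$
and $\sigma$ differs from the smallest Ritz value $\theta_1$ of the block. If
$\theta_t\in(\la_j,\la_{j+1})$ with $j=i-1+t$, then the new Ritz value satisfies
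\[
\frac{\theta_t'-\la_j}{\la_{j+1}-\theta_t'}\le
\Big(\frac{\kappa}{2-\kappa}\Big)^2\frac{\theta_t-\la_j}{\la_{j+1}-\theta_t},
\qquad
\kappa=\frac{\la_j-\sigma}{\la_{j+1}-\sigma}\,\frac{\la_n-\la_{j+1}}{\la_n-\la_j}.
\]
\end{theorem}

For $\sigma\approx\theta_1$ this is cubic for $t=1$ and linear for $t>1$, and the
same contrast is observed in \cite[Example 5.3]{ZBCN}. That paper names LOBPCG and
Davidson variants, and the choice of shifts and block sizes, as directions for
further work. One may hope that a better shift strategy, a wider block or a longer
memory gives fast convergence to all targets together.

In this paper we determine the limit of all such improvements. For gaps
$g_2,\ldots,g_k\ge0$ between consecutive target eigenvalues, put
$L_t=1+\log^+(1/g_t)\in[1,\infty]$ and $\xi_t=\max\{\ee,L/L_t\}$. If each shift may
be used for $s$ successive block solves, put $\mu=2s+1$ and
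\begin{equation}\label{N}
N(\delta)=\log_\mu L+\sum_{t=2}^k\log_\mu\frac{\xi_t}{\log\xi_t}.
\end{equation}
The setting, made precise in Section~\ref{sec:model}, is exact arithmetic, fixed
$k$, large $n$, an accurate initial subspace, and targets that are separated from
an interval $[a,b]$ describing the unwanted spectrum. We prove the following.
\begin{itemize}
\item Every deterministic algorithm needs $N(\delta)-O(1)$ shifts in the worst
case, even if it knows the gaps within a factor of two (Theorem~\ref{main}).
Complex shifts, arbitrary right-hand sides and unlimited memory are allowed.
\item For fixed positive gaps, the convergence orders that such an algorithm
guarantees for the $k$ eigenvalues have a product of at most $\mu$. If one order
equals $\mu$, the other eigenvalues converge at best linearly in the worst case
(Theorem~\ref{trade} and Remark~\ref{orders}). The contrast in
Theorem~\ref{known} is thus unavoidable.
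\item Randomized algorithms with real shifts outside $[a,b]$ need
$N(\delta)-O(\log\log n)$ shifts (Theorem~\ref{rand}).
\item The BPSD-id, with accepted vectors kept in the block, needs at most
$N(\delta)+O(1)$ shifts, and uses no information about the gaps
(Theorem~\ref{upper}).
\end{itemize}
The $O$-terms are uniform in $\delta$ and in the gaps.

The closest earlier lower bound known to us is due to Brent, Winograd and Wolfe
\cite{BWW}: root-finding iterations that evaluate $f,f',\ldots,f^{(d)}$ have order
at most $d+2$, whatever their memory. This suggests the first term of \eqref{N},
and we use the classical device of that theory, namely perturbations that vanish
at all earlier evaluation points. Our subject is the sum in \eqref{N}, which
measures how much the shifts spent on one eigenvalue help with the others. The
treatment of arbitrary right-hand sides follows the resisting oracles of
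Nemirovsky \cite{NEM}. Conditioning a random matrix on its explored part is known
from lower bounds for matrix-vector products \cite{BHSW}. Neither of these works
permits shifted solves.

Section~\ref{sec:model} describes the problems and algorithms.
Section~\ref{sec:lower} contains the lower bounds, and Section~\ref{sec:upper} the
matching estimate for the BPSD-id. Section~\ref{sec:ex} evaluates \eqref{N} for
typical spectra.

\section{Shift-invert algorithms and the problem class}\label{sec:model}

\subsection{Problems and admissible algorithms}

Fix integers $k,s\ge1$ and $q\ge0$, real numbers $1<a<b$, and
$0<r\le\min\{1,a-1\}$. The letters $c,C$ denote positive constants that depend
only on these six parameters. We always assume $0<\delta\le\min\{1/16,(a-1)/2\}$,
so that $L\ge\ee$.

Let $0\le\eta_1\le\cdots\le\eta_k\le1$ and $g_t=\eta_t-\eta_{t-1}$. Let $Q$ consist
of the first $k$ columns of $I_{n-k}$. The class $\mathcal H_n$ consists of all
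Hermitian matrices
\begin{equation}\label{class}
H=\begin{bmatrix}\mathrm{diag}(\eta_1,\ldots,\eta_k)&rQ^*\\ rQ&W\end{bmatrix},
\qquad aI\le W\le bI,
\end{equation}
that satisfy $g_t/2\le\la_t-\la_{t-1}\le2g_t$ for $t=2,\ldots,k$. The first $k$
coordinate vectors are thus initial Ritz vectors with residual norm $r$.
Interlacing and Weyl's inequality give
\begin{equation}\label{weyl}
\eta_t-r\le\la_t\le\eta_t\quad(t\le k),\qquad a\le\la_{k+1},\qquad\la_n\le b+1.
\end{equation}
Changing the gaps by factors of at most two changes $N(\delta)$ by at most $C$.

\begin{definition}
An \emph{algorithm with $\ell$ rounds and block size $p$} knows everything in
\eqref{class} except $W$. In round $j$ it chooses a shift $\sigma_j\in\CC$. It then
performs at most $s$ solves $B\mapsto(H-\sigma_jI)^{-1}B$ and at most $q$ products
$B\mapsto HB$, each with some $B\in\CC^{n\times p}$. If $H-\sigma_jI$ is singular,
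it receives one null vector, not of its choosing, in place of the solutions.
Finally it returns $\widehat\la_1,\ldots,\widehat\la_k\in\RR$. Every choice may
depend arbitrarily on all earlier answers. The algorithm has \emph{accuracy
$\delta$} on $H$ if $|\widehat\la_t-\la_t|\le\delta$ for all $t$.
\end{definition}

This covers block rational Krylov methods, as well as the BPSD-id, the LOBPCG and
block Davidson methods with exact shift-invert preconditioners.

\subsection{The BPSD-id with dynamic shifts}

Denote by $\theta_1(Z)\le\cdots\le\theta_k(Z)$ the Ritz values in $\spanl\{Z\}$.

\begin{algo}\label{alg}
Given $Z\in\CC^{n\times k}$ and $\delta$, perform the following \emph{run} for
$i=1,\ldots,k$, and then return the Ritz values.
\begin{enumerate}
\item Set $\theta=\theta_i(Z)$, and choose $\sigma\in(\theta,\theta+\delta]$ such
that $K=(H-\sigma I)^{-1}$ exists.
\item Repeat $s$ times: replace $Z$ by orthonormal Ritz vectors for the $k$
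smallest Ritz values in $\spanl\{Z,KZ\}$.
\item If $\theta-\theta_i(Z)\le\delta$, end the run. Otherwise go to (1).
\end{enumerate}
\end{algo}

If $\sigma$ is not a Ritz value, then $\spanl\{Z,KZ\}=\spanl\{Z,KR\}$ for the block
residual $R$. If, moreover, the first $i-1$ columns are exact eigenvectors, as is
assumed in \cite{ZBCN}, then each update in (2) is a step of the BPSD-id with block
size $k-i+1$. We avoid that assumption by keeping these columns in the block.

Since $HKZ=Z+\sigma KZ$, the algorithm is admissible with $p=k$ and needs no
products. A trial shift that turns out to be singular is one of
$\la_1,\ldots,\la_k$. It is never tried again, so at most $k$ rounds are lost in
this way. We do not count them below.

\section{Lower bounds}\label{sec:lower}

For an execution of an algorithm, define
\[
D_{j,t}=\min\{1,|\la_t-\sigma_j|\}\quad(j\le\ell),\qquad
D_{\ell+1,t}=\min\{1,|\la_t-\widehat\la_t|\}.
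\]
We shall find matrices for which, with some $\vartheta\ge1$,
\begin{equation}\label{key}
D_{j,t}\ge\ee^{-\vartheta j}\prod_{i<j}D_{i,t}^{2s}
\qquad(1\le j\le\ell+1,\ 1\le t\le k).
\end{equation}
We first derive the count \eqref{N} from these inequalities.

\subsection{Counting the shifts}

By induction, \eqref{key} makes all $D_{j,t}$ positive. Put
\[
y_{j,t}=\vartheta+\log(1/D_{j,t}),\qquad Y_{j,t}=2\vartheta+2s\sum_{i\le j}y_{i,t}.
\]
Taking logarithms in \eqref{key} gives
\begin{equation}\label{growth}
y_{j,t}\le Y_{j-1,t},\qquad\text{and hence}\qquad Y_{j,t}\le\mu Y_{j-1,t}.
\end{equation}
The \emph{owner} $o(j)$ of round $j\le\ell$ is the index of a target eigenvalue
nearest to $\sigma_j$. Write $y_j=y_{j,o(j)}$. Suppose that $\tau$ and $o(j)$ lie
on different sides of gap $t$, meaning that exactly one of them is less than $t$.
Then $|\la_\tau-\sigma_j|\ge g_t/4$ for $H\in\mathcal H_n$, and so
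\begin{equation}\label{foreign}
y_{j,\tau}\le\min\{y_j,\,3\vartheta L_t\}.
\end{equation}

\begin{lemma}\label{count}
If an execution on $H\in\mathcal H_n$ satisfies \eqref{key} and has accuracy
$\delta$, then $\ell\ge N(\delta)-k\log_\mu\vartheta-C$.
\end{lemma}

\begin{proof}
By \eqref{growth} with $j=\ell+1$, we have $Y_{\ell,t}\ge L$ for all $t$. Define
the progress of round $j$ by
\[
\omega_j=\log_\mu\big(1+2sy_j/Y_{j-1,o(j)}\big)\quad\text{if }Y_{j-1,o(j)}<L,
\]
and by $\omega_j=0$ otherwise. Then $0\le\omega_j\le1$. Define also the thresholds
\[
T_1=2\vartheta,\qquad
T_t=2\vartheta+2s\sum_{j\le\ell}\min\{y_j,3\vartheta L_t\}\quad(t\ge2).
\]

\emph{Total progress.} Split the index interval $\{1,\ldots,k\}$ at a gap with
smallest $L_t$, and continue in the same way with both parts. This gives a binary
tree with $2k-1$ nodes, in which each gap is used once. For a node $I$, let
$T(I)=T_t$ if its parent was split at $t$, and let $T(I)=T_1$ for the root. Let
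$T'(I)=\min\{L,T_t\}$ if $I$ itself is split at $t$, and let $T'(I)=L$ for a leaf.
Put
\[
A_j(I)=T(I)+2s\sum_{i\le j,\ o(i)\in I}y_i.
\]
The gaps bordering $I$ were used by ancestors of $I$, and the numbers $L_t$ do not
decrease down the tree. Thus \eqref{foreign} yields $Y_{j,\tau}\le A_j(I)$ for
$\tau\in I$. It follows that $A_j(I)$ grows from $T(I)$ to at least $L$. It changes
only if $o(j)\in I$, and then by a factor of at most
$1+2sy_j/Y_{j-1,o(j)}\le\mu$.

Let $E(I)$ be the set of rounds with $o(j)\in I$, $A_{j-1}(I)\ge2T(I)$ and
$A_j(I)<T'(I)$. In these rounds $\omega_j\ge\log_\mu(A_j(I)/A_{j-1}(I))$. We claim that
\begin{equation}\label{node}
\sum_{j\in E(I)}\omega_j\ge\log_\mu\frac{T'(I)}{\min\{L,T(I)\}}-3.
\end{equation}
This is trivial if $T'(I)\le2\mu^2T(I)$. Otherwise the first value
$A_j(I)\ge2T(I)$ is below $2\mu T(I)$, and the last value below $T'(I)$ is at least
$T'(I)/\mu$. Telescoping between them gives \eqref{node}.

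The sets $E(I)$ are disjoint. This is clear for disjoint nodes. If $J$ is a proper
descendant of $I$ and $j\in E(J)$, then
$A_j(I)\ge A_j(J)-T(J)\ge T(J)\ge T'(I)$, so that $j\notin E(I)$. Now sum
\eqref{node} over the tree. For $t\ge2$, the number $\min\{L,T_t\}$ occurs once in
a numerator and twice in a denominator. Therefore
\begin{equation}\label{progress}
\sum_j\omega_j\ge\sum_{t=1}^k\log_\mu^+(L/T_t)-6k.
\end{equation}

\emph{Size of the thresholds.} Let $\ell_0$ be the number of rounds with
$\omega_j\le1/2$, so that $\ell\ge\sum_j\omega_j+\ell_0/2$. Along the other rounds
with a fixed owner $\tau$, the numbers $Y_{j-1,\tau}\ge y_j$ stay below $L$ and
grow by factors of at least $\sqrt3$. For finite $M=3\vartheta L_t$, these rounds
contribute at most
\[
\frac{M}{1-3^{-1/2}}+M\big(1+2\log_3^+(L/M)\big)\le6M\log\xi_t
\]
to $\sum_j\min\{y_j,M\}$. Hence $T_t\le C\vartheta(1+\ell_0)L_t\log\xi_t$. We insert
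this in \eqref{progress} for all $t\ge2$ with $\xi_t=L/L_t$. The remaining terms of
the sum in \eqref{N} are less than one. This gives
\[
\ell\ge N(\delta)-k\log_\mu\vartheta-C+\big(\ell_0/2-(k-1)\log_\mu(1+\ell_0)\big),
\]
and the last bracket is bounded below independently of $\ell_0$.
\end{proof}

\subsection{Deterministic algorithms}

The hard matrices couple all $k$ initial vectors to copies of one spectral measure.
Changing this measure moves all targets while preserving the sizes of their gaps.

Let $\nu$ be a probability measure on $[a,b]$, and let
$m(z)=\int(x-z)^{-1}d\nu(x)$. By the choice of $r$, the function
$\la\mapsto\la+r^2m(\la)$ has slope in $[1,2]$ on $[-1,1]$. It is at most $0$ at
$-1$ and exceeds $1$ at $1$. So the equations
\begin{equation}\label{secular}
\la_t+r^2m(\la_t)=\eta_t
\end{equation}
have unique roots in $[-1,1]$, and these satisfy $g_t/2\le\la_t-\la_{t-1}\le g_t$.

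\begin{lemma}\label{adv}
Let $n\ge3k+2(p+k)(s+q)\ell$. For every deterministic algorithm with $\ell$ rounds
and block size $p$, there is an $H\in\mathcal H_n$ for which \eqref{key} holds
with $\vartheta=C$.
\end{lemma}

\begin{proof}
We construct $\nu$ while the algorithm runs, and afterwards a matrix that
reproduces all answers.

\emph{A family of measures.} Let $\zeta(z)$ be the conformal map from the
complement of $[a,b]$ in the Riemann sphere onto the unit disc defined by
$z=\frac{a+b}2-\frac{b-a}4(\zeta+\zeta^{-1})$. It commutes with conjugation and
maps $[-1,1]$ into $(0,1)$. Given shifts $\sigma_j$, put $\zeta_j=\zeta(\sigma_j)$
and define real polynomials by
\[
\Pi_0(\zeta)=\zeta,\qquad
\Pi_j(\zeta)=\Pi_{j-1}(\zeta)\,\zeta^{2q}
\Big(\frac{(\zeta-\zeta_j)(\zeta-\overline{\zeta_j})}4\Big)^{s}.
\]
The last factor is omitted if $\sigma_j\in[a,b]$. We have $|\Pi_j|\le1$ on the
closed disc and $0\le\Pi_j\le\Pi_{j-1}$ on $(0,1)$. For digits
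$\gamma_j\in\{0,\ldots,k\}$, let
\[
F=1+\sum_{j=1}^{\ell+1}\gamma_j(2k+1)^{-j}\,\Pi_{j-1}.
\]
Then $F(0)=1$, and $|F-1|\le1/2$ on the closed disc. Let $\nu$ be the image of the
probability measure $\pi^{-1}\mathrm{Re}\,F(\ee^{\mathrm i\phi})\,d\phi$ on
$[0,\pi]$ under $x=\frac{a+b}2-\frac{b-a}2\cos\phi$. The expansion
\[
\frac1{x-z}=m_0(z)\Big(1+2\sum_{i\ge1}\zeta^i\cos i\phi\Big),\qquad
m_0(z)=\frac{4\zeta}{(b-a)(1-\zeta^2)},
\]
shows that $m(z)=m_0(z)F(\zeta(z))$.

\emph{Choice of the digits.} For $\la\in[-1,1]$, put
\[
R_j(\la)=\tfrac18r^2(2k+1)^{-j}m_0(\la)\,\Pi_{j-1}(\zeta(\la)).
\]
Consider two choices of shifts and digits that agree before index $j$ and have
different $\gamma_j$. On $(0,1)$, the terms of $F$ with index greater than $j$ have
a sum between $0$ and $\frac12(2k+1)^{-j}\Pi_{j-1}$. Hence the two functions
satisfy $r^2|m-\widetilde m|\ge4R_j$ on $[-1,1]$. As the slopes in \eqref{secular}
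are at most two, $|\la_t-\widetilde\la_t|$ is at least $2R_j(\la_t)$, and likewise
at least $2R_j(\widetilde\la_t)$. Thus
\begin{equation}\label{sep}
|\la_t-\widetilde\la_t|\ge R_j(\la_t)+R_j(\widetilde\la_t).
\end{equation}

When the algorithm names $\sigma_j$, call a value of $\gamma_j$ bad for $t$ if some
choice of later shifts and digits leads to $|\la_t-\sigma_j|<R_j(\la_t)$. By
\eqref{sep}, at most one value is bad for each $t$. Among the $k+1$ values we
select one that is bad for no $t$. After the output we select $\gamma_{\ell+1}$ in
the same way, with $\widehat\la_t$ in place of $\sigma_j$.

The inverse of $\zeta$ is Lipschitz continuous near $\zeta([-1,1])$. Therefore
$|\zeta(\la)-\zeta(\sigma)|\ge c\min\{1,|\la-\sigma|\}$ for $\la\in[-1,1]$ and
$\sigma\notin[a,b]$. It follows that $R_j(\la_t)\ge c^j\prod_{i<j}D_{i,t}^{2s}$,
which gives \eqref{key} for the roots of \eqref{secular}.

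\emph{Inner products available in round $j$.} Let $\Omega_j$ be the product of
$(x-\sigma_i)^s$ over all $i\le j$ with $\sigma_i\notin[a,b]$. Let $\mathcal R_j$
be the space of quotients $P/\Omega_j$ with polynomials $P$ of degree at most
$\deg\Omega_j+qj$. By partial fractions, the $L^2(\nu)$ inner product on
$\mathcal R_j$ is determined by the moments of $\nu$ up to order $2qj$ and by the
Hermite data of $m$ at the zeros of $\Omega_j\overline{\Omega_j}$. For $i\ge j$,
the function $m_0\Pi_i$ vanishes at these zeros with their multiplicities, and it
is $O(z^{-2qj-2})$ at infinity. So the inner product on $\mathcal R_j$ is fixed as
soon as $\gamma_j$ is selected.

\emph{The answers.} For $\sigma_j\notin[a,b]$, block elimination reduces a solve
with $H-\sigma_jI$ to one solve with $W-\sigma_jI$, where the columns of $Q$ are
appended to the right-hand sides. If the Schur complement is singular, the same
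data give a null vector. It therefore suffices to answer operations with $W$ on at
most $p+k$ columns.

We use a model operator. It is the orthogonal sum of the multiplication by $x$ on
$L^2(\nu)^k$ and of a diagonal operator, whose eigenvectors are added when needed.
We maintain the span $\mathcal S\subset\CC^{n-k}$ of the columns of $Q$ and of all
questions and answers, together with an isometry $J$ from $\mathcal S$ into the
model space. Initially, $J$ maps the $t$th column of $Q$ to the constant $1$ in the
$t$th copy of $L^2(\nu)$.

If a column of a question lies outside $\mathcal S$, we extend $J$ by mapping its
normalized component orthogonal to $\mathcal S$ to a new eigenvector with
eigenvalue $a$. When all columns are mapped, we carry out the operation in the
model. Each resulting column has the form $Jv+f$ with $f\perp J\mathcal S$. We
answer $v+\|f\|w$ with a unit vector $w\perp\mathcal S$, and set $Jw=f/\|f\|$ if
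$f\ne0$. All functions occurring in round $j$ lie in $\mathcal R_j$, so only inner
products that are already fixed are used. If $\sigma_j\in[a,b]$, we map a unit
vector $w\perp\mathcal S$ to a new eigenvector with eigenvalue $\sigma_j$, and
return $(0,w)$ as the null vector.

\emph{The matrix.} At the end, enlarge $J\mathcal S$ by the function
$(x-\la_t)^{-1}$ in the $t$th copy, for each $t$. The resulting space has dimension
at most $n-k$. Compress the model operator to it, and transfer the compression to
$\CC^{n-k}$ by an isometry extending $J^{-1}$. Together with $aI$ on the orthogonal
complement, this defines $W$ with $aI\le W\le bI$. Compression preserves every
equation between a vector and its image if both lie in the space. So all answers
are correct for $W$, and $v_t=(W-\la_tI)^{-1}Qe_t$ satisfies
$Q^*v_t=m(\la_t)e_t$, where $e_t$ is the $t$th unit vector. By \eqref{secular}, the
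vectors $(e_t,-rv_t)$ are independent eigenvectors of $H$ with eigenvalues
$\la_t<a$. These are the $k$ smallest eigenvalues by \eqref{weyl}, and
$H\in\mathcal H_n$.
\end{proof}

\begin{theorem}\label{main}
Let $n\ge3k+2(p+k)(s+q)N(\delta)$. If a deterministic algorithm with $\ell$ rounds
and block size $p$ has accuracy $\delta$ on every $H\in\mathcal H_n$, then
\[
\ell\ge N(\delta)-C.
\]
The constant is independent of $\delta$, $n$, $p$ and the gaps.
\end{theorem}

\begin{proof}
We may assume $\ell\le N(\delta)$. Then Lemmas~\ref{adv} and~\ref{count} apply.
\end{proof}

The same matrices restrict how accuracy can be distributed among the targets.

\begin{theorem}\label{trade}
Let $k\ge2$, let all $g_t$ be positive, and let $n$ be as in Lemma~\ref{adv}. For
every deterministic algorithm with $\ell$ rounds and block size $p$, there are
$H\in\mathcal H_n$ and nonnegative integers with $\ell_1+\cdots+\ell_k=\ell$ such that
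\[
|\widehat\la_t-\la_t|\ge\exp\big(-C_g(1+\ell-\ell_t)\,\mu^{\ell_t}\big)
\quad\text{for all }t,\qquad C_g=C\max_{\tau\ge2}L_\tau.
\]
\end{theorem}

\begin{proof}
Take $H$ from Lemma~\ref{adv}, and let $\ell_t$ count the rounds owned by $t$. By
\eqref{growth}, each of them multiplies $Y_{j,t}$ by at most $\mu$. By
\eqref{foreign}, each other round adds at most $C_g$. Finally,
$\log(1/D_{\ell+1,t})\le Y_{\ell,t}$.
\end{proof}

\begin{remark}\label{orders}
Suppose that a deterministic method guarantees
$|\widehat\la_t-\la_t|\le\exp(-\beta\mu_t^\ell)$ with fixed $\beta>0$ and
$\mu_t\ge1$, for all large $\ell$, all $n$ and all $H\in\mathcal H_n$. Then
$\beta\mu_t^\ell\le C_g(1+\ell-\ell_t)\mu^{\ell_t}$. Multiplying these inequalities
and letting $\ell\to\infty$ gives $\mu_1\cdots\mu_k\le\mu$. If $\mu_1=\mu$, the
first inequality keeps $\ell-\ell_1$ bounded. The errors for all $t\ge2$ are then
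at least $\exp(-O(\ell))$ on the matrix of Theorem~\ref{trade}. For $s=1$, this is
the pattern of Theorem~\ref{known}.
\end{remark}

\subsection{Randomized algorithms}

The proof of Lemma~\ref{adv} turns new search directions into eigenvectors, and it
makes real shifts in $[a,b]$ singular. Both moves rely on determinism. For real
shifts outside $[a,b]$, we now show that random choices, such as random extra
columns in the block, are of little help.

Let $n=k(d+1)$ and $W=W_0\otimes I_k$, where $W_0$ is uniformly distributed on the
convex body $\mathcal K$ of Hermitian $d\times d$ matrices with spectrum in
$[a,b]$. Then \eqref{secular} holds with $m(z)=e_1^*(W_0-zI)^{-1}e_1$, so that
$H\in\mathcal H_n$. Each operation with $H$ reduces to one with $W_0$ on at most
$kp+1$ columns. We fix the random bits of a measurable algorithm with shifts in
$\RR\setminus[a,b]$, and assume
\[
d\ge2M+2,\qquad M=(kp+1)(s+q)\ell.
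\]
At any moment, let $\mathcal V$ be the span of the solutions obtained and of the
vectors multiplied so far. The action of $W_0$ on $\mathcal V$ is known.

\begin{lemma}\label{post}
Given the answers so far, $W_0$ has a density on the affine space of Hermitian
matrices with the known action on $\mathcal V$. This density vanishes outside
$\mathcal K$, and on $\mathcal K$ it is a polynomial of degree at most $2dM$.
\end{lemma}

\begin{proof}
We treat one column at a time. With respect to $\mathcal V\oplus\mathcal V^\perp$,
write $W_0=\big[\begin{smallmatrix}A&B^*\\B&X\end{smallmatrix}\big]$, where only $X$
is unknown. A product reveals a linear function of $X$, which restricts the density
to an affine subspace.

For a solve, $A-\sigma I$ is definite. The answer is equivalent to $y=T^{-1}f$,
where $T=X-\sigma I-B(A-\sigma I)^{-1}B^*$ and $f$ is known. Nothing is learned if
$f=0$. Otherwise the differential of $X\mapsto y$ is $\dot X\mapsto-T^{-1}\dot Xy$.
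The map $\dot X\mapsto\dot Xy$ depends only on $y$, and its range is the real
hyperplane $\{w:y^*w\in\RR\}$. The matrix $T^{-1}$ maps this hyperplane onto
$\{w:f^*w\in\RR\}$ with Jacobian $|\det T|^{-2}\|f\|/\|y\|$. By the coarea formula,
the new density on the affine space $\{Ty=f\}$ is proportional to the old one times
$|\det T|^2$. This raises the degree by at most $2d$.
\end{proof}

\begin{lemma}\label{randkey}
With probability at least $1-C/d$, the inequalities \eqref{key} hold with
$\vartheta=C\log d$.
\end{lemma}

\begin{proof}
We may assume that $d$ is large. Put $\varepsilon=d^{-12}$.

\emph{A probability estimate.} Let the answers so far determine a Hermitian matrix
$E$ with $\|E\|=1$ and $E\mathcal V=0$, and two smooth functions $f_1,f_2$ of
$W_0$. A dot denotes the derivative in the direction $E$. Suppose that
$\Phi=f_1/f_2$ satisfies
\begin{equation}\label{ric}
|\dot f_2|\le C|f_2|,\qquad\dot\Phi=\Gamma+O(|\Phi|),\qquad c\le\Gamma\le C,
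\end{equation}
at all points of $\mathcal K$ where $f_2\ne0$ and $|\Phi|\le1$. We claim that
\begin{equation}\label{small}
\Pr\big(|f_1|<\varepsilon|f_2|\big)\le Cd^{-3}.
\end{equation}

Consider a chord of $\mathcal K$ with direction $E$. Its length is at most $b-a$.
Within a fixed distance of any point with $|\Phi|<\varepsilon$, the conditions
\eqref{ric} keep $f_2$ nonzero, $\Phi$ small and $\mathrm{Re}\,\dot\Phi\ge c/2$.
Hence $|\Phi|<\varepsilon$ holds on a part of the chord of length at most
$C\varepsilon$. By Lemma~\ref{post}, the conditional density on the chord is a
polynomial of degree at most $d^2$. If the chord has length at least $h$, Markov's
inequality for polynomials bounds this density by $8d^4/h$. The chord is that long
if $(a+h)I\le W_0\le(b-h)I$, which by scaling fails with unconditional probability
at most $2d^2h/(b-a)$. Taking $h=d^{-5}$ proves \eqref{small}.

\emph{Two applications.} Fix $t$. Put $\la=\la_t$, $G=(W_0-\la I)^{-1}$ and
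$v=Ge_1$. Then $cI\le G\le CI$, and \eqref{secular} gives
\[
\dot\la=\frac{r^2v^*Ev}{1+r^2\|v\|^2},\qquad\dot v=G(\dot\la v-Ev).
\]
Let $P$ be the orthogonal projector onto $\mathcal V^\perp$, and let
$\varrho=\|Pv\|$. Initially $\varrho\ge c$.

First let $\sigma$ be the shift of a round about to begin, or the output
$\widehat\la_t$. The choice $E=P$, $f_1=\la-\sigma$, $f_2=\varrho^2$ satisfies
\eqref{ric} with $\Gamma=r^2/(1+r^2\|v\|^2)$. Outside an event covered by
\eqref{small}, we obtain
\begin{equation}\label{miss}
|\la-\sigma|\ge\varepsilon\varrho^2.
\end{equation}

Next let $\mathcal B$ be the column space of the next question. Choose an
orthonormal basis $w_1,w_2,\ldots$ of $\mathcal V^\perp$ such that $w_1$ is also
orthogonal to $W_0\mathcal V$, $\mathcal B$ and $e_1$. This is possible since
$d\ge2M+2$. For $i\ge2$, take $E=-w_1w_i^*-w_iw_1^*$, $f_1=w_1^*v$ and
$f_2=w_i^*v$. Then $\dot f_1=(w_1^*Gw_1)f_2+O(|f_1|)$ and
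$\dot f_2=O(|f_1|+|f_2|)$, which gives \eqref{ric}. Outside at most $d$ events
covered by \eqref{small}, we obtain $|w_1^*v|\ge\varepsilon\varrho/\sqrt d$.

\emph{Decay of $\varrho$.} After a product, the new space $\mathcal V$ is
orthogonal to $w_1$. After a solve, it is orthogonal to $(W_0-\sigma I)w_1$. This
vector has norm at most $b+1+|\la-\sigma|$, and its inner product with $v$ is
$(\la-\sigma)w_1^*v$. So a product multiplies $\varrho$ by at least
$\varepsilon/\sqrt d$, and a solve in round $j$ multiplies it by at least
$cD_{j,t}\varepsilon/\sqrt d$. With \eqref{miss}, this yields \eqref{key}. In total
we have excluded at most $2kd^2$ events.
\end{proof}

\begin{theorem}\label{rand}
There is a constant $C$ with the following property. Let $n=k(d+1)$ with
$d\ge CpN(\delta)$. If a randomized algorithm with $\ell$ rounds, block size $p$
and shifts in $\RR\setminus[a,b]$ has accuracy $\delta$ with probability at least
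$1/2$ on every $H\in\mathcal H_n$, then
\[
\ell\ge N(\delta)-k\log_\mu\log n-C.
\]
\end{theorem}

\begin{proof}
We may assume $\ell\le N(\delta)$. By Lemma~\ref{randkey}, \eqref{key} holds with
probability greater than $1/2$ over $W_0$ and the random bits. So some execution
satisfies \eqref{key} and has accuracy $\delta$. Apply Lemma~\ref{count} to it.
\end{proof}

\section{Cluster robust estimates of the BPSD-id}\label{sec:upper}

Theorem~\ref{known} requires a shift that resolves the gap above $\la_i$. To attain
\eqref{N}, we need an estimate that does not involve the gaps between the targets.

Let $\mathcal U=\spanl\{u_1,\ldots,u_k\}$, and let $\varphi<\pi/2$ be the largest
angle between $\mathcal U$ and $\spanl\{Z\}$. For each $t\le k$, there is a unique
$f_t\perp\mathcal U$ with $u_t+f_t\in\spanl\{Z\}$. We measure it by
\[
\varepsilon_t=f_t^*(H-\la_tI)f_t.
\]
Such energy seminorms are used in \cite{KNY}, and cluster robust estimates for Ritz
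subspaces are developed in \cite{OVT}. The Courant--Fischer principle on
$\spanl\{u_\tau+f_\tau:\tau\le t\}$ and the Cauchy--Schwarz inequality give
\begin{equation}\label{ritz}
0\le\theta_t(Z)-\la_t\le\sum_{\tau\le t}f_\tau^*(H-\la_tI)f_\tau
\le\varepsilon_1+\cdots+\varepsilon_t.
\end{equation}

\begin{lemma}\label{step}
Let $\la_k<\la_{k+1}$, and let $\sigma<\la_{k+1}$ be no eigenvalue. Mark by a prime
the quantities after one update in step (2) of Algorithm~\ref{alg}. Put
$\chi=(\la_n-\la_t)/(\la_{k+1}-\la_t)$. If $\chi\sin^4\varphi'<1$, then
\[
\varepsilon_t'\le\Big(\frac{\kappa}{2-\kappa}\Big)^2
\frac{\varepsilon_t}{1-\chi\sin^4\varphi'},\qquad
\kappa=\frac{\la_t-\sigma}{\la_{k+1}-\sigma}\,\frac{\la_n-\la_{k+1}}{\la_n-\la_t}.
\]
\end{lemma}

\begin{proof}
Write $\|f\|_t^2=f^*(H-\la_tI)f$ on $\mathcal U^\perp$. We use the filter from the
proof of \cite[Theorem 3.3]{ZBCN},
\[
\psi(x)=(x-\sigma)^{-1}-\tfrac12\big((\la_{k+1}-\sigma)^{-1}+(\la_n-\sigma)^{-1}\big).
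\]
The trial subspace contains $u_t+f$ with $f=\psi(H)f_t/\psi(\la_t)$, and
$\|f\|_t^2\le(\kappa/(2-\kappa))^2\varepsilon_t$.

Let $P$ be the orthogonal projector onto $\spanl\{Z'\}$. The vector $v=f-f_t'$ lies
in the trial subspace. By the Ritz property, $v-Pv$ is orthogonal to
\[
w=(H-\la_tI)(u_t+f_t')=(H-\la_tI)f_t'.
\]
Both $v$ and $w$ lie in $\mathcal U^\perp$, so
\[
|v^*w|=|(Pv)^*Pw|\le\sin^2\varphi'\,\|v\|\,\|w\|
\le\sqrt\chi\,\sin^2\varphi'\,\|v\|_t\|f_t'\|_t.
\]
Consequently
$\|f\|_t^2=\|f_t'\|_t^2+2\,\mathrm{Re}\,v^*w+\|v\|_t^2
\ge(1-\chi\sin^4\varphi')\,\varepsilon_t'$.
\end{proof}

\begin{theorem}\label{upper}
There is an $\varepsilon_0>0$, depending only on $k,a,b$, with the following
property. Let $H$ be Hermitian with $\la_1\ge-1$ and
$a\le\la_{k+1}\le\la_n\le b+1$. Let the initial Ritz values satisfy $\theta_k\le1$
and $\sum_{t\le k}(\theta_t-\la_t)\le\varepsilon_0$. Then Algorithm~\ref{alg} has
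accuracy $\delta$ and stops after at most $N(\delta)+C$ rounds, where $N(\delta)$
is formed with $g_t=\la_t-\la_{t-1}$.
\end{theorem}

\begin{proof}
\emph{One round.} Ritz values do not increase. Expanding the trace of $Z^*HZ$ in
the eigenbasis gives $(\la_{k+1}-\la_k)\sin^2\varphi\le\sum_t(\theta_t-\la_t)$, so
$\sin^2\varphi\le\varepsilon_0/(a-1)$ for all iterates. All shifts lie in
$[-1,(a+1)/2]$. Hence $\kappa$ stays in a compact subset of $(-\infty,1)$, and
$|\kappa|\le2|\la_t-\sigma|/(a-1)$. For small $\varepsilon_0$, Lemma~\ref{step}
provides $\rho<1$ and $C_1\ge1$, depending only on $a$ and $b$, such that a full
round gives
\begin{equation}\label{round}
\varepsilon_t'\le\min\{\rho,\,C_1|\la_t-\sigma|\}^{2s}\,\varepsilon_t
\qquad(1\le t\le k).
\end{equation}
We decrease $\varepsilon_0\le1/2$ further so that initially, and hence always,
$C_1^2\varepsilon_t\le1/(9k)$.

\emph{Accuracy.} We show by induction that $\varepsilon_i\le\delta/k$ after run
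$i$. Let $\Delta$ and $\Delta'$ be the values of $\theta_i-\la_i$ before and after
a round of this run. Then $|\sigma-\la_i|\le\Delta+\delta\le1$, and \eqref{round}
gives $\varepsilon_i'\le(\Delta+\delta)/(9k)$. If the run ends in this round, then
\eqref{ritz} yields
\[
\Delta\le\delta+\Delta'\le2\delta+(\Delta+\delta)/9.
\]
So $\Delta+\delta\le4\delta$ and $\varepsilon_i'\le\delta/k$. By \eqref{ritz}, the
final Ritz values have accuracy $\delta$. We have also seen that the last shift of
run $i$ lies within $4\delta$ of $\la_i$.

\emph{Length of a run.} Put $h_t=\log(1/(3kC_1\varepsilon_t))\ge1$. A round of run
$i$ that starts with $\varepsilon_i\le\delta/k$ has $\Delta\le\delta$ and is the
last one. Every round but the last therefore starts with $\varepsilon_i>\delta/k$,
and satisfies
\begin{equation}\label{active}
h_i<L,\qquad|\sigma-\la_i|\le\varepsilon_i+2\delta\le3k\varepsilon_i\le\ee^{-h_i},
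\qquad h_i'\ge\mu h_i.
\end{equation}
Thus the number $n_i$ of rounds in run $i$ is at most $2+\log_\mu^+(L/h_i)$, with
$h_i$ taken at the start of the run.

\emph{Gain from earlier runs.} Set $\xi_1=L$ and $K_t=L/\xi_t\ge1$. For $t\ge2$, we
have $g_t\le2\ee^{1-K_t}$. Let $\tau=\tau(t)$ be the largest index below $t$ with
$K_\tau\le K_t$. It exists since $K_1=1$, and $\la_t-\la_\tau\le C\ee^{-K_t}$. Call
a round of run $\tau$ \emph{close} if $|\sigma-\la_\tau|\le4\ee^{-K_t}$, and let
$m_t$ be the number of close rounds. The last round is close, so $m_t\ge1$. By
\eqref{round}, each close round increases $h_t$ by at least
$\max\{\log(1/\rho),K_t-C\}\ge cK_t$.

Put $M_1=1$ and $M_t=\min\{m_t,\log\xi_t\}$ for $t\ge2$. Then every run $t$ starts
with $h_t\ge cK_tM_t$, so that
\begin{equation}\label{allow}
n_t\le\alpha_t+C,\qquad\text{where}\quad
\alpha_t=\log_\mu(\xi_t/M_t)\ge\tfrac12\log_\mu\xi_t.
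\end{equation}
Here $\alpha_1$ is the first term of \eqref{N}. If $m_t\ge\frac14\log_\mu\xi_t$,
then $\alpha_t$ exceeds the $t$th term by at most $C$. Let $\mathcal E$ be the set
of the other indices $t\ge2$. For these the excess is at most $\log_\mu\log\xi_t$.

This excess is paid for by run $\tau(t)$, which must have been short. Indeed, by
\eqref{active}, its rounds that are not close start with $h_\tau<K_t$. Their number
is at most
\[
C+\log_\mu^+\frac{K_t}{K_\tau M_\tau}
=C+\max\{\alpha_\tau-\log_\mu\xi_t,\,0\}
\le C+\alpha_\tau-\tfrac12\log_\mu\xi_t,
\]
where we used \eqref{allow} and $\xi_\tau\ge\xi_t$. Hence
$n_{\tau(t)}\le\alpha_{\tau(t)}+C-\frac14\log_\mu\xi_t$ for $t\in\mathcal E$. Fewer
than $k$ indices share the same $\tau(t)$, so
\[
\sum_{t=1}^kn_t\le N(\delta)+C+\sum_{t\in\mathcal E}
\Big(\log_\mu\log\xi_t-\frac1{4k}\log_\mu\xi_t\Big).
\]
Each term of the last sum is bounded above by a constant.
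\end{proof}

\begin{remark}
By \eqref{weyl}, Theorem~\ref{upper} applies to all of $\mathcal H_n$ if
$r\le\varepsilon_0/k$. For such $r$, for $p\ge k$ and for $n$ as in
Theorem~\ref{main}, the optimal worst-case number of shifts of a deterministic
algorithm is therefore $N(\delta)+O(1)$.
\end{remark}

\section{Examples}\label{sec:ex}

We evaluate \eqref{N} for one block solve per shift, so that $\mu=3$.

\begin{example}
For fixed positive gaps,
\[
N(\delta)=k\log_3L-(k-1)\log_3\log L+O(1).
\]
The first term is the count for $k$ separate Rayleigh quotient iterations. The
second term is all that sharing the shifts can save, and the linear convergence of
the trailing Ritz values already saves it. For fixed $p$ and the smallest $n$
allowed in Theorem~\ref{rand}, the loss $k\log_3\log n$ is $O(\log\log\log L)$. So
both terms are also sharp for the randomized algorithms of that theorem.
\end{example}

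\begin{example}
If all gaps are at most $\delta^\beta$ with a fixed $\beta>0$, then all $\xi_t$ are
bounded and $N(\delta)=\log_3L+O(1)$. The whole cluster costs as much as one
eigenvalue, up to a constant. This holds even for $\beta<1$, when the required
accuracy can separate its members.
\end{example}

\begin{example}
If all gaps equal $\exp(-L^\beta)$ with a fixed $0<\beta<1$, then
\[
N(\delta)=\big(k-(k-1)\beta\big)\log_3L-(k-1)\log_3\log L+O(1).
\]
Every leading coefficient between $1$ and $k$ thus occurs.
\end{example}

\section{Conclusion}

In the local, exact setting considered here, the number of shifts needed for $k$
eigenvalues is given by \eqref{N} up to an additive constant, uniformly in the
gaps. The BPSD-id in the form of Algorithm~\ref{alg} attains it. Wider blocks,
longer recurrences, complex shifts and other deterministic shift strategies can
save only a bounded number of factorizations in the worst case. The constants were
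not optimized, and they may matter at ordinary working precision. We have not
determined their dependence on $k$, nor whether randomized algorithms obey the
lower bound with a constant loss and with arbitrary shifts.

\end{document}
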